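\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Solve}{\mbox{\sc Solve}}
\newcommand{\Recover}{\mbox{\sc Recover}}
\newcommand{\FindOther}{\mbox{\sc FindOther}}
\newcommand{\ZeroRecover}{\mbox{\sc ZeroRecover}}
\newcommand{\Threshold}{\mbox{\sc Threshold}}
\newcommand{\TO}{\,{\to}\,}

\title{Strategy recovery for Mean-Payoff Games stays hard\\ when optimal strategies are unique,\\ but finding the other strategy does not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Dorfman and Zwick showed that finding optimal strategies in a Mean-Payoff Game (MPG) remains as hard as solving the game when all values are given, and even when an optimal strategy of the opponent is given. Their reductions can produce games with exponentially many optimal strategies. We ask how much of this degeneracy is needed. The answer differs for the two problems.

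\medskip\noindent
Recovery from the values needs none. For integer costs, we give a randomized near-linear reduction from solving MPGs to recovering strategies in games in which all values are $0$ and each player has \emph{exactly one} optimal positional strategy. The restricted problem is also P-hard. The reduction uses a \emph{folding} transformation that makes every wrong move fatal. Recovery from a strategy of the opponent does need degeneracy. If the opponent has $K$ optimal positional strategies and the costs are integers, the problem takes $K$ times near-linear expected time, and $K$ times polylogarithmic parallel time. It becomes P-hard at $K=n^\varepsilon$, where $n$ is the number of vertices. For parallel linear decision trees with polynomially many processors we obtain unconditional bounds that are tight up to factors polylogarithmic in $n$. The first problem takes $n$ rounds, even with unique optimal strategies. The second takes $K$ rounds, for $2\le K\le n/2-1$.
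\end{abstract}

\section{Introduction}\label{S-intro}

A nondegenerate optimal vertex of a linear program determines an optimal dual solution, which can be found by solving one system of linear equations. A degenerate optimal solution may give no such help (see Megiddo~\cite{Meg91}). Whenever a partial solution turns out to be useless, one may therefore suspect that degeneracy is to blame. We test this suspicion on the hardness results of Dorfman and Zwick~\cite{DZ26} for \emph{Mean-Payoff Games (MPGs)}.

They consider four problems. In \Solve\ we are given an MPG and must find its values and an optimal positional strategy for each player. In \Recover, which goes back to Andersson and Miltersen~\cite{AM09}, the values are supplied. \ZeroRecover\ is the special case in which all values are~$0$. In \FindOther\ an optimal strategy of player~$0$ is supplied, and one for player~$1$ is wanted. Dorfman and Zwick prove that the four problems are equivalent under polynomial time Turing reductions. Their games can be very degenerate. The reduction to \FindOther, for example, lets player~$0$ escape from each of her vertices, which gives her exponentially many optimal strategies.

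Call a game \emph{rigid} if each player has exactly one optimal positional strategy. Let $\FindOther_K$ be \FindOther\ restricted to games in which player~$0$ has at most $K$ optimal positional strategies. We compare these restricted problems under measures finer than polynomial time. This is necessary, as strongly polynomial algorithms for MPGs, of very high degree, have recently been announced. (See Comin~\cite{Com26}, who builds on work of OpenAI and of Hajiaghayi and Mittal. We do not use these algorithms.)

Throughout, $n$ and $m$ are the numbers of vertices and edges. For integer costs, $W\ge1$ bounds their absolute values and $L=\lceil\log_2(2nW)\rceil$. Sequential running times count operations on $O(L)$-bit numbers. Our main result says that recovery from the values owes nothing to degeneracy.

\begin{theorem}\label{T1}
For integer costs, there is a Las Vegas reduction from \Solve\ to \ZeroRecover\ that makes $O(L)$ calls in expectation and spends $O(m+nL)$ time per call. Each call is on a game with $O(nL)$ vertices, $O(m+nL)$ edges and integer costs of absolute value $n^{O(1)}W$. This game is rigid with probability at least $1/2$, and only the answers on rigid games have to be correct.
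\end{theorem}

Thus, for $a\ge1$, an algorithm that recovers strategies in rigid games in time $m^aL^{O(1)}$ solves all MPGs with integer costs in expected time $m^aL^{O(1)}$. Nothing similar holds for \FindOther, unless MPGs can be solved in near-linear time:

\begin{theorem}\label{T2}
For integer costs, $\FindOther_K$ can be solved in expected time $O(mL^4+Km\log n)$. It can also be solved in parallel time $K\log^{O(1)}\ell$ using $\ell^{O(1)}$ processors, where $\ell$ is the length of the input. The algorithms need not know $K$.
\end{theorem}

The next two theorems show that the parallel bound cannot be improved by much, and separate the two problems on rigid games.

\begin{theorem}\label{T3}
\ZeroRecover\ on rigid games is P-hard under logspace reductions. So is $\FindOther_K$ with $K=n^\varepsilon$, for every fixed $\varepsilon>0$. Both statements hold for integer costs of absolute value $O(n)$.
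\end{theorem}

A \emph{parallel linear decision tree} with $P\ge2$ processors learns, in each round, the signs of $P$ affine functions of the costs. All other computation is free. In this model no assumptions are needed.

\begin{theorem}\label{T4}
A parallel linear decision tree with $P$ processors, even a randomized one that errs with probability $1/3$, needs
\begin{enumerate}
\item $\Omega(n/\log P)$ rounds to solve \ZeroRecover\ on rigid games, and
\item $\Omega(K/\log P)$ rounds to solve $\FindOther_K$, for $2\le K\le n/2-1$.
\end{enumerate}
With polynomially many processors, $O(n\log n)$ rounds suffice to find optimal strategies in any MPG, and $O(K\log n)$ rounds suffice for $\FindOther_K$.
\end{theorem}

On rigid games, then, \ZeroRecover\ takes almost as many rounds as solving a general game, while \FindOther\ takes $O(\log n)$ rounds. The lower bounds extend, in a weaker form, to algorithms that multiply. They do not apply to algorithms that read the bits of the costs, for which we only have Theorem~\ref{T3}.

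The closest earlier hardness results are those of~\cite{DZ26}, that of Mamino~\cite{Mam17} for stochastic games, and that of Friedmann for parity games (see~\cite{DZ26}). None of them concerns uniqueness. The set of all optimal strategies of an MPG is studied in~\cite{Com15}.

Theorem~\ref{T1} is an isolation theorem in the spirit of Valiant and Vazirani~\cite{VV86}, but it does not follow from perturbing the costs. Perturbations can make the \emph{biases} of a game, and the strategies that they induce, unique (Akian, Gaubert and Hochart~\cite{AGH18}, Loff and Skomra~\cite{LS24}). Exponentially many other strategies may remain optimal. (See Section~\ref{S-examples}.) Our main contribution is a transformation that eliminates them.

Several of our tools are borrowed. Negation of games and escapes to a sink are used in~\cite{DZ26}, and the latter already by Bj\"orklund and Vorobyov~\cite{BV07}. We remove ties by the argument of Mulmuley, Vazirani and Vazirani~\cite{MVV87}. Folding iterates the tent map, as in the depth lower bounds of Telgarsky~\cite{Tel16}, using comparator gates~\cite{MS92}. The algorithm behind Theorem~\ref{T2} is strategy iteration, with degenerate steps handled as by Cochet-Terrasson and Gaubert~\cite{CG06}. The counting in Theorem~\ref{T4} is a simple case of Mulmuley's parametric method~\cite{Mul99}, and the $O(n\log n)$ bound follows from work of Kane, Lovett and Moran~\cite{KLM19}.

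\subsection*{Paper organization}

Section~\ref{S-MPG} contains definitions and basic facts, and Section~\ref{S-overview} outlines the arguments. Section~\ref{S-transform} presents three transformations, which are combined in Section~\ref{S-first} to prove Theorem~\ref{T1}. Theorem~\ref{T2} is proved in Section~\ref{S-second}, and Theorems~\ref{T3} and~\ref{T4} in Section~\ref{S-lower}. Examples and open problems follow in Sections~\ref{S-examples} and~\ref{S-concl}.

\section{Mean-Payoff Games}\label{S-MPG}

\begin{definition}[MPGs]
An MPG $G=(V,V_0,V_1,E,c)$ is a finite directed graph with real edge costs~$c$, in which every vertex has an outgoing edge, together with a partition $V=V_0\cup V_1$. At a vertex of $V_i$, player~$i$ chooses the next edge. Player~$0$ minimizes the limiting average cost of the resulting walk, and player~$1$ maximizes it.
\end{definition}

All strategies in this paper are positional, i.e., they fix one outgoing edge at each vertex of their player. \emph{Optimal} means optimal from every starting vertex, and cycles are simple. We write $G_\sigma$ for the graph in which the player using $\sigma$ keeps only the edges chosen by~$\sigma$. The game $-G$ is obtained by exchanging the players and negating the costs.

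\begin{theorem}[\cite{EM79,GKK88}]\label{T-MPG}
Every vertex $u$ has a value $val_G(u)$, which is the mean cost of a cycle, and both players have optimal strategies. If $\sigma$ is a strategy of player~$0$, then the largest mean of a cycle reachable from $u$ in $G_\sigma$ is at least $val_G(u)$. Equality holds for all $u$ if and only if $\sigma$ is optimal. The symmetric statement holds for player~$1$.
\end{theorem}

In particular, if all values are $0$, a strategy $\sigma$ of player~$0$ is optimal if and only if $G_\sigma$ has no positive cycle. For player~$1$ the condition is that $G_\sigma$ has no negative cycle.

\begin{definition}[Reduced costs and biases]
Let $x$ be a real function on the vertices. The \emph{reduced cost} of an edge is $r_x(u\TO v)=c(u\TO v)+x(v)-x(u)$. The edge is \emph{tight} if its reduced cost is~$0$. We say that $x$ satisfies the \emph{Bellman equation} at $u$ if
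\[
\min_{u\to v}r_x(u\TO v)=0\quad\text{when }u\in V_0,\qquad
\max_{u\to v}r_x(u\TO v)=0\quad\text{when }u\in V_1 .
\]
If this holds at every vertex, we call $x$ a \emph{bias}.
\end{definition}

The cost of a cycle equals its total reduced cost. Hence, if a game has a bias in this sense, all its values are $0$ and every strategy that uses only tight edges is optimal.

Let $g=val_G$. Following~\cite{DZ26}, let $G_g$ be the game that keeps only the edges $u\TO v$ with $g(u)=g(v)$, with costs $c(u\TO v)-g(u)$.

\begin{lemma}\label{L-Gg}
All values of $G_g$ are $0$, and $G$ and $G_g$ have the same optimal strategies.
\end{lemma}

\begin{proof}
By \cite[Lemma~7.1]{DZ26}, all values of $G_g$ are $0$ and its optimal strategies are optimal in~$G$. Conversely, an optimal strategy $\sigma$ of player~$0$ in $G$ uses only edges of $G_g$ \cite[Lemma~2.11]{DZ26}. A cycle of $(G_g)_\sigma$ lies among vertices of one value $\mu$, and its mean in $G$ is at most~$\mu$. It is thus not positive in $G_g$. Player~$1$ is treated in the same way.
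\end{proof}

If $G$ has integer costs, we can make the costs of $G_g$ integers of absolute value $O(nW)$ by multiplying the cost of each edge $u\TO v$ by the denominator of $g(u)$. No cycle changes its sign, so the lemma remains true.

The problem \Threshold\ asks for the set of vertices of nonnegative value, together with a strategy of player~$1$ that ensures a nonnegative outcome from this set. The following binary search is standard (cf.~\cite{BV07}).

\begin{lemma}\label{L-threshold}
For integer costs, \Solve\ reduces in $O(mL)$ time to $O(L)$ instances of \Threshold, each with $n$ vertices, at most $m$ edges and integer costs of absolute value $O(n^2W)$.
\end{lemma}

\begin{proof}
We maintain intervals $[l(u),l(u)+\Delta)$ that contain $val_G(u)$, any two of which are equal or disjoint. Initially $\Delta$ is the least power of $2$ above $2W$, and $l(u)=-\Delta/2$. In each phase, keep only the edges $u\TO v$ with $l(u)=l(v)$. The optimal strategies of both players survive, so the values do not change. Subtract $l(u)+\Delta/2$ from the edges leaving $u$, and multiply all costs by a power of $2$ to make them integers. One call to \Threshold\ now halves all the intervals.

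We stop when $\Delta\le1/n^2$. Each interval then contains a single fraction with denominator at most~$n$, which is found in $O(L)$ steps using continued fractions. This gives $g=val_G$. Calls on the integer versions of $G_g$ and $-G_g$ give optimal strategies for the two players, by Lemma~\ref{L-Gg}.
\end{proof}

Our intermediate objects are games with a sink.

\begin{definition}[Exit games]
An \emph{exit game} $\Gamma$ is defined like an MPG, except that it has one vertex~$t$, the \emph{sink}, with no owner and no outgoing edges. Edges into $t$ are \emph{exits}. A \emph{solution} is a function $x$ with $x(t)=0$ that satisfies the Bellman equation at all other vertices. The game is \emph{proper} if no cycle has cost~$0$. It is \emph{strict} if it is proper and has a solution under which every vertex other than $t$ has exactly one tight outgoing edge.
\end{definition}

In a proper game the tight edges contain no cycle. Following them from $u$ leads to $t$ along a simple path of cost $x(u)$. In particular, integer costs give integer solutions.

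\begin{lemma}\label{L-unique}
A proper exit game has at most one solution.
\end{lemma}

\begin{proof}
Let $x$ and $x'$ be solutions, and suppose that $\delta=\max(x-x')>0$. Let $D$ be the set on which the maximum is attained, so that $t\notin D$. For $u\in D$, choose an edge $e=u\TO v$ that is tight for $x$ if $u\in V_1$, and tight for $x'$ if $u\in V_0$. In both cases $r_x(e)\ge0\ge r_{x'}(e)$. On the other hand, $r_x(e)-r_{x'}(e)=x(v)-x'(v)-\delta\le0$. Thus $v\in D$ and $e$ is tight for~$x$. The chosen edges therefore contain a cycle of cost~$0$, a contradiction.
\end{proof}

\section{Overview}\label{S-overview}

Theorem~\ref{T1} is obtained from the chain
\[
\Solve\longrightarrow\Threshold\longrightarrow\text{strict exit games}\longrightarrow\ZeroRecover\text{ on rigid games}.
\]
The last step is the crux. Let $\Gamma$ be a strict exit game with solution $x$. A non-tight move at a vertex $u$ loses a finite amount. The mean payoff ignores this loss unless the opponent can make it recur. So we would like to give the opponent an edge from $t$ back to $u$. If the cost of this edge is too favorable to the opponent, it changes the values. If it is too unfavorable, it punishes nothing. The cost has to be very close to $-x(u)$, and $x(u)$ is what we are trying to compute.

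We let the players build a \emph{path} of the right cost. We place $\Gamma$ next to $-\Gamma$, so that both $x(u)$ and $-x(u)$ are present. One vertex takes their maximum and another takes their minimum. After a shift, we again have two opposite numbers, in a range half as large. After $O(L)$ such \emph{folds} both numbers are $0$, whatever $x(u)$ was, and the sink can be joined to them by edges of known cost.

The danger is that the new vertices bring new choices, which have to be made unique as well. This takes care of itself. The maximizer and the minimizer of a fold always move to different vertices, so the two tight paths from the end of the chain visit \emph{all} of its vertices. Moreover, the moves along the chain spell out $x(u)$ in a Gray code.

For Theorem~\ref{T2} we note that strategy iteration, started at an optimal strategy, visits only optimal strategies. For the lower bounds on $\FindOther_K$ we build games in which player~$0$ can give up her escapes only in one fixed order. She then has few optimal strategies, but they trace the steps of a long computation.

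\section{Game transformations}\label{S-transform}

\subsection{Removing ties}

Let $G$ be an MPG with integer costs, and let $M=(n+1)(W+1)$. We build an exit game that contains the vertices of $G$, with the same owners, and a sink $t$. For each $v\in V$ it also contains a vertex $v^+$ of player~$1$ and a vertex $v^-$ of player~$0$. Its edges and their \emph{base costs} are:
\begin{itemize}
\item $u\TO v^+$, of base cost $c(u\TO v)$, for every edge $u\TO v$ of $G$;
\item $v^+\TO v^-$ and $v^-\TO v$, of base cost $0$;
\item the exits $v^+\TO t$, of base cost $-M$, and $v^-\TO t$, of base cost $M$.
\end{itemize}
There are $m+4n$ edges. Let $Q$ be the least power of $2$ with $Q\ge2(m+4n)$, and let $R=3nQ+1$. Choose $\pi(e)\in\{1,\dots,Q\}$ uniformly and independently for every edge $e$. The cost of $e$ is $R$ times its base cost, plus $\pi(e)$. We call the resulting game $\Gamma_\pi$. The sum of $\pi$ over a cycle, or over a nonempty simple path, lies strictly between $0$ and~$R$.

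\begin{lemma}\label{L-ties}
The game $\Gamma_\pi$ is always proper and has a solution. It is strict with probability at least $1/2$.
\end{lemma}

\begin{proof}
The cost of a cycle is not divisible by $R$, so $\Gamma_\pi$ is proper. Substitute the Bellman equations of the vertices $v$ and $v^-$ into those of the vertices $v^+$. This expresses the vector $(x(v^+))_{v\in V}$ as a monotone function of itself. The function maps integer vectors to integer vectors, and the exits bound its range from both sides. Start from the vector of costs of the exits $v^+\TO t$. The iterates are nondecreasing and bounded, so they reach a fixed point, which gives a solution $x$.

Call an edge $e$ \emph{tied} if it is tight and its tail has another tight edge. In this case $x$ is also a solution of the proper game $\Gamma_\pi-e$. That game does not depend on $\pi(e)$, and by Lemma~\ref{L-unique} it determines~$x$. As $e$ is tight, its cost is then determined too. So, for every choice of the other perturbations, at most one value of $\pi(e)$ makes $e$ tied. Some edge is tied with probability at most $(m+4n)/Q\le1/2$.
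\end{proof}

\begin{lemma}\label{L-read}
Given the solution $x$ of $\Gamma_\pi$, \Threshold\ on $G$ can be solved in linear time.
\end{lemma}

\begin{proof}
For $u\ne t$, the number $x(u)$ is the cost of a simple path that ends with an exit and uses at most $n$ edges of the first kind. Hence either $x(u)\ge R(M-nW)=R(n+W+1)$, and we call $u$ \emph{high}, or $x(u)<R(-M+nW+1)=-R(n+W)$, and we call $u$ \emph{low}. An edge that is not an exit has cost of absolute value at most $R(W+1)$. So such an edge cannot lead from a high vertex to a low one if its reduced cost is nonnegative, or from a low vertex to a high one if its reduced cost is nonpositive.

Let $\sigma_i$ choose, at every $u\in V_i$, an edge $u\TO v$ for which $u\TO v^+$ is tight. Let $u\in V$ be high, and let $u\TO v$ be an edge of $G_{\sigma_1}$. Then $r_x(u\TO v^+)\ge0$, so $v^+$ is high. The exit of $v^+$ has negative cost and is thus not tight, so $v^+\TO v^-$ is tight. Also, $r_x(v^-\TO v)\ge0$. Therefore $v$ is high. It follows that a cycle $C$ reachable from a high vertex in $G_{\sigma_1}$ corresponds to a cycle of $\Gamma_\pi$ of nonnegative cost. As $\pi$ contributes less than $R$, we get $c(C)\ge0$.

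Symmetrically, a cycle $C$ reachable from a low vertex in $G_{\sigma_0}$ corresponds to a cycle of nonpositive cost. As the contribution of $\pi$ is positive, $c(C)<0$. We output the high vertices of $V$ and~$\sigma_1$.
\end{proof}

\subsection{Folding a game}

Let $\Gamma$ be a proper exit game with integer costs and solution $x$. Let $k\ge1$ be such that $|2x(v)+1|<2^k$ for all $v\neq t$. The construction uses $k$ but not~$x$.

The \emph{folded} game $\Phi_k(\Gamma)$ contains a copy of $\Gamma$ and a copy of $-\Gamma$, with all costs doubled and with a common sink. We write $v$ and $\bar v$ for the two copies of a vertex. For every $v\ne t$ we add a \emph{chain} with vertices $a_0,\dots,a_k$ of player~$1$ and $b_0,\dots,b_k$ of player~$0$. Its edges are
\[
\begin{array}{lll}
a_k\TO v & \text{of cost } 1,\\
b_k\TO\bar v & \text{of cost } {-1},\\
a_{j-1}\TO a_j,\ \ a_{j-1}\TO b_j & \text{of cost } {-2^{j-1}}, & 1\le j\le k,\\
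b_{j-1}\TO a_j,\ \ b_{j-1}\TO b_j & \text{of cost } 2^{j-1}, & 1\le j\le k.
\end{array}
\]
Let $S$ be the set of the vertices $a_0$ and $b_0$ of all the chains.

\begin{lemma}\label{L-fold}
The game $\Phi_k(\Gamma)$ is proper and has a solution $X$ that vanishes on $S$. If $\Gamma$ is strict, then:
\begin{enumerate}
\item $\Phi_k(\Gamma)$ is strict, and every non-tight edge $e$ has $|r_X(e)|\ge2$.
\item Every vertex lies on a path of tight edges that starts in $S$.
\item Each $x(v)$ can be computed in $O(k)$ steps from the tight edges of either player.
\end{enumerate}
\end{lemma}

\begin{proof}
Every cycle lies in one of the two copies, so the game is proper. Let $X(v)=2x(v)$ and $X(\bar v)=-2x(v)$. On the chain of $v$, let
\[
z_k=2x(v)+1,\qquad z_{j-1}=|z_j|-2^{j-1},\qquad X(a_j)=z_j,\qquad X(b_j)=-z_j .
\]
The Bellman equations hold in the two copies, and at $a_k$ and $b_k$. They hold at $a_{j-1}$ and $b_{j-1}$ because
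\[
-2^{j-1}+\max\{z_j,-z_j\}=z_{j-1},\qquad 2^{j-1}+\min\{z_j,-z_j\}=-z_{j-1}.
\]
By downward induction, $z_j$ is odd and $|z_j|<2^j$ for every $j\ge1$. Thus $|z_1|=1$ and $z_0=0$.

Suppose that $\Gamma$ is strict. In the two copies all reduced costs are even integers, and each vertex has one tight edge. If $z_j>0$, the tight edges at $a_{j-1}$ and $b_{j-1}$ are $a_{j-1}\TO a_j$ and $b_{j-1}\TO b_j$. If $z_j<0$, they are $a_{j-1}\TO b_j$ and $b_{j-1}\TO a_j$. The other two edges have reduced costs of absolute value $2|z_j|\ge2$. This proves the first claim.

In both cases the tight edges map $\{a_{j-1},b_{j-1}\}$ \emph{onto} $\{a_j,b_j\}$. The tight paths from $a_0$ and $b_0$ therefore cover the chain, and then $v$ and $\bar v$. This proves the second claim.

Finally, the tight edges of either player give the signs of $z_1,\dots,z_k$. Starting from $z_0=0$ and using $|z_j|=z_{j-1}+2^{j-1}$, we obtain $z_k$ and hence $x(v)$.
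\end{proof}

\subsection{Adding probes}

We now turn $\Phi_k(\Gamma)$ into an MPG $H_k(\Gamma)$. Give the sink $t$ to player~$0$. Add a vertex $s$ of player~$1$, and edges $t\TO s$ and $s\TO t$ of cost~$0$. For every $q\in S$ add two \emph{probes}, $t\TO q$ of cost $1$ and $s\TO q$ of cost $-1$.

\begin{lemma}\label{L-rigid}
All values of $H=H_k(\Gamma)$ are $0$. If $\Gamma$ is strict, then $H$ is rigid, and its optimal strategies use the tight edges of $\Phi_k(\Gamma)$.
\end{lemma}

\begin{proof}
Extend $X$ by $X(s)=0$. As $X$ vanishes on $S$, the probes of player~$0$ have reduced cost $1$, and those of player~$1$ have reduced cost $-1$. So $X$ is a bias, and all values are~$0$.

Suppose that $\Gamma$ is strict. Every vertex of $H$ has exactly one tight edge. Let $\tau_0$ and $\tau_1$ be the strategies that use these edges. They are optimal. The only cycle of tight edges is $t\TO s\TO t$. Write $h_0=t$ and $h_1=s$.

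Let $\sigma\ne\tau_i$ be a strategy of player~$i$. Define the \emph{loss} of an edge $e$ to be $r_X(e)$ if $i=0$, and $-r_X(e)$ if $i=1$. A probe of player~$i$ has loss $1$, and every other non-tight edge of player~$i$ has loss at least~$2$. A probe of the opponent has loss $-1$. To show that $\sigma$ is not optimal, we find a cycle of positive loss in $H_\sigma$.

Assume first that $\sigma$ uses a probe at $h_i$. A play of $\sigma$ against $\tau_{1-i}$ ends in a cycle other than $t\TO s\TO t$. This cycle contains a non-tight edge, and no edge of negative loss. Its loss is thus positive.

Otherwise, $\sigma$ differs from $\tau_i$ at a vertex $u\notin\{s,t\}$. By Lemma~\ref{L-fold}, the tight path from some $q\in S$ to $t$ passes through~$u$. Let the opponent use the probe $h_{1-i}\TO q$, and tight edges everywhere else. The play from $h_{1-i}$ takes the probe and follows the tight path until, at $u$ or earlier, it takes an edge of loss at least~$2$. If the play returns to $h_{1-i}$, it has closed a cycle of loss at least $2-1>0$. If not, it ends in a cycle that avoids $h_{1-i}$. Such a cycle contains a non-tight edge and no edge of negative loss, so its loss is again positive.
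\end{proof}

\section{Reducing \Solve\ to \ZeroRecover\ on rigid games}\label{S-first}

\begin{proof}[Proof of Theorem~\ref{T1}]
By Lemma~\ref{L-threshold}, it is enough to solve an instance $G$ of \Threshold\ with an expected constant number of calls. Choose $\pi$ and build $\Gamma_\pi$. Its costs are at most $R(M+1)=n^{O(1)}W$ in absolute value, so its solution is bounded by $B=3nR(M+1)$. Let $k=O(L)$ be the least integer with $2^k>2B+1$.

The game $H_k(\Gamma_\pi)$ has $O(nL)$ vertices, $O(m+nL)$ edges and integer costs of absolute value $n^{O(1)}W$. By Lemmas~\ref{L-ties} and~\ref{L-rigid}, all its values are $0$, and it is rigid if $\Gamma_\pi$ is strict, which happens with probability at least $1/2$.

Call \ZeroRecover\ on this game. Decode a candidate $x$ from the moves of player~$1$, as in Lemma~\ref{L-fold}, and check the Bellman equations of $\Gamma_\pi$. If they hold, Lemma~\ref{L-read} solves \Threshold\ on~$G$. If they fail, or if the answer is malformed, repeat with a new $\pi$. The check succeeds whenever $\Gamma_\pi$ is strict.
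\end{proof}

When the oracle is replaced by an algorithm with a known time bound on rigid games, we abort any call that exceeds this bound.

Only the strategy of player~$1$ was used. It follows that for \FindOther\ it matters \emph{whose} optimal strategy is unique.

\begin{corollary}
Theorem~\ref{T1} also holds with \FindOther\ in place of \ZeroRecover, if rigid games are replaced by games in which player~$1$ has exactly one optimal strategy.
\end{corollary}

\begin{proof}
Let player~$0$ escape from each of her vertices in $H_k(\Gamma_\pi)$ to a new vertex with a loop of cost~$0$. By \cite[Lemmas~6.1 and~6.2]{DZ26}, always escaping is optimal, and every optimal strategy of player~$1$ in the new game is optimal in the old one.
\end{proof}

\section{Reducing $\FindOther_K$ to one-player games}\label{S-second}

We are given a game $G$ and an optimal strategy $\sigma_0$ of player~$0$. By Theorem~\ref{T-MPG}, the values $g$ can be read from the cycle means of $G_{\sigma_0}$. We replace $G$ by $G_g$. By Lemma~\ref{L-Gg} the optimal strategies do not change, and all values are now~$0$.

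Let $\sigma$ be any optimal strategy of player~$0$. Then $G_\sigma$ has no positive cycle, and a cycle of cost $0$ is reachable from every vertex. Let $Z(\sigma)$ be the set of vertices on such cycles. Let $d_\sigma(u,z)$ be the largest cost of a path from $u$ to $z$ in $G_\sigma$, or $-\infty$ if there is none. Define
\[
p(u)=\max_{z\in V}d_{\sigma_0}(u,z),\qquad\qquad
y_\sigma(u)=\max_{z\in Z(\sigma)}\bigl(d_\sigma(u,z)+p(z)\bigr).
\]
Under $p$, all edges of $G_{\sigma_0}$ have nonpositive reduced cost. Under $y_\sigma$, all edges of $G_\sigma$ have nonpositive reduced cost. Furthermore, every vertex $u$ has an edge in $G_\sigma$ that is tight for $y_\sigma$. Indeed, $y_\sigma(u)$ is attained by a nonempty walk, as we may append a cycle of cost $0$, and the first edge of this walk is tight.

The algorithm starts with $\sigma=\sigma_0$ and computes $y=y_\sigma$. If no edge leaving $V_0$ has negative reduced cost under $y$, then $y$ is a bias of $G$, and we return a strategy of player~$1$ that uses tight edges. Otherwise, every vertex of $V_0$ that has such an edge \emph{switches} to one. This gives a strategy $\sigma'$, with which we continue.

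\begin{lemma}\label{L-iterate}
All strategies visited by the algorithm are optimal, and they are distinct.
\end{lemma}

\begin{proof}
We maintain the invariant that $\sigma$ is optimal and that $y_\sigma=p$ on $Z(\sigma)$. It holds for $\sigma_0$, because $d_{\sigma_0}(u,z)+p(z)\le p(u)$, with equality for $z=u$.

Let $y=y_\sigma$. All edges of $G_{\sigma'}$ have $r_y\le0$, and the new ones have $r_y<0$. So $G_{\sigma'}$ has no positive cycle, and $\sigma'$ is optimal. A cycle of cost $0$ in $G_{\sigma'}$ consists of tight edges, so it avoids the switched vertices. Thus $Z(\sigma')\subseteq Z(\sigma)$, and $p=y$ on $Z(\sigma')$. It follows that
\begin{equation}\label{E-step}
y_{\sigma'}(u)-y(u)=\max\{\,r_y(\rho)\mid \rho\text{ is a path from $u$ to $Z(\sigma')$ in }G_{\sigma'}\}.
\end{equation}
The right-hand side is never positive. It is $0$ on $Z(\sigma')$, which restores the invariant, and it is negative at every switched vertex. Hence $\sum_u y_\sigma(u)$ decreases in every step. As this sum depends only on $\sigma$, no strategy is visited twice.
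\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
By Lemma~\ref{L-iterate} there are at most $K$ iterations. Bringmann, Cassis and Fischer \cite[Theorems~1 and~3]{BCF23} give Las Vegas algorithms, with expected running time $O((m+n\log\log n)\log^2n\log(nW))$, for single-source shortest paths with negative integer costs and for the minimum cycle mean. We obtain $g$ by computing the maximum cycle mean of each strongly connected component of $G_{\sigma_0}$ and propagating along the edges between components. We obtain $p$ by one shortest path computation in the integer version of $G_g$. This takes $O(mL^4)$ expected time.

In each iteration, $Z(\sigma')$ is the set of vertices on cycles of tight edges of $G_{\sigma'}$, and is found in linear time. The right-hand side of~\eqref{E-step} is then found by one run of Dijkstra's algorithm. The first vector $y_{\sigma_0}$ is found in the same way, using $p$ in place of~$y$. So each iteration takes $O(m\log n)$ time.

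For the parallel algorithm we use $(\max,+)$ matrix products. Let $A$ be the cost matrix of $G_{\sigma_0}$ in the input game. Then $g(u)$ is the maximum of $(A^j)_{vv}/j$ over all $1\le j\le n$ and all $v$ reachable from~$u$. All these powers are obtained in $O(\log n)$ stages of parallel products. So is each matrix $d_\sigma$. A vertex $z$ is in $Z(\sigma)$ if and only if $c(z\TO v)+d_\sigma(v,z)=0$ for some edge $z\TO v$ of $G_\sigma$. The algorithm thus consists of $O(K\log n)$ stages, each of which takes maxima of polynomially many sums. All numbers have $O(L)$ bits, so a stage takes polylogarithmic time.
\end{proof}

\section{Lower bounds for parallel algorithms}\label{S-lower}

\subsection{Games with few optimal strategies}

Both lower bounds for $\FindOther_K$ use a variant of the probe construction. Let $\Gamma$ be an acyclic exit game with solution $x$, in which every vertex $u$ of player~$0$ has an exit, of cost $U(u)$. Let $q$ be a vertex of player~$1$ with one tight edge, all of whose other edges have reduced cost at most~$-2$.

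The MPG $F(\Gamma,q)$ is obtained by giving $t$ to player~$0$, adding a vertex $s$ of player~$1$, and adding the following edges:
\begin{itemize}
\item $t\TO s$ and $s\TO t$, of cost $0$;
\item $t\TO q$, of cost $1-x(q)$;
\item $s\TO u$, of cost $-U(u)$, for every vertex $u$ of player~$0$ in $\Gamma$.
\end{itemize}
For a strategy $\sigma$ of player~$0$, let $x_\sigma(v)$ be the largest cost of a path from $v$ to $t$ in $\Gamma_\sigma$. We have $x_\sigma\ge x$, as player~$1$ may follow tight edges.

\begin{lemma}\label{L-few}
All values of $F(\Gamma,q)$ are $0$. Moreover:
\begin{enumerate}
\item The strategy of player~$0$ that uses all her exits and the edge $t\TO s$ is optimal.
\item Every optimal strategy of player~$1$ uses the tight edge at $q$.
\item Every optimal strategy $\sigma$ of player~$0$ uses $t\TO s$, and satisfies $x_\sigma(u)\le U(u)$ for all vertices $u$ of player~$0$ in $\Gamma$.
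\end{enumerate}
\end{lemma}

\begin{proof}
Since $x(u)\le U(u)$, the function $x$, extended by $x(s)=0$, is a bias. Every cycle passes through~$t$. Under the strategy in the first claim, the only cycles are $t\TO s\TO t$ and $t\TO s\TO u\TO t$, all of cost~$0$.

If player~$1$ uses a non-tight edge at $q$, player~$0$ can use $t\TO q$ and then tight edges. This closes a cycle of cost at most $1-2<0$, which proves the second claim.

If $\sigma$ uses $t\TO q$, it allows a cycle of cost $1-x(q)+x_\sigma(q)\ge1$. If it uses $t\TO s$, it allows a cycle of cost $x_\sigma(u)-U(u)$ for each $u$. This proves the third claim.
\end{proof}

\subsection{P-hardness}

We reduce from the monotone circuit value problem~\cite{Gol77}. The nodes of the circuit are $1,\dots,N$, and $N$ is the output. Each node is a constant, or the AND or the OR of two distinct earlier nodes. In both reductions the output is read from a single move of player~$1$.

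\begin{proof}[Proof of Theorem~\ref{T3}]
\emph{Rigid games.} Let $U_i=N-i+2$. We build an acyclic exit game $\Gamma$ with a vertex $v_i$ of player~$1$ for each node, such that $x(v_i)=U_i$ if node $i$ is true, and $x(v_i)=-U_i$ otherwise. For a constant, $v_i$ has only an exit, of this cost. For a gate with inputs $j$ and $j'$, we add two vertices $v_i'$ and $v_i''$, and edges whose Bellman equations are
\[
x(v_i)=\max\{-U_i,\,x(v_i')\},\qquad x(v_i')=\min\{U_i,\,x(v_i'')\},\qquad
x(v_i'')=\mathrm{op}\{x(v_j),\,x(v_{j'})\}.
\]
Here op is $\max$ for OR and $\min$ for AND. Since $U_j$ and $U_{j'}$ are distinct and larger than $U_i$, induction shows that $x(v_i)$ is as claimed and that there are no ties. So $\Gamma$ is strict.

Let $k$ be the least integer with $2^k>2N+3$. By Lemma~\ref{L-rigid}, $H_k(\Gamma)$ is rigid and all its values are~$0$. The optimal move at the vertex $a_{k-1}$ of the chain of $v_N$ gives the sign of $2x(v_N)+1$, and hence the output.

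\medskip
\emph{Few optimal strategies.} Regard node $i$ as a Boolean function $f_i$ of a set $I_i$ of at most three earlier nodes. For $i>1$ we make sure that $i-1\in I_i$, adding it as a dummy input if necessary. We build an acyclic exit game $\Gamma$ with the following vertices. All edge costs that are not specified are~$0$.
\begin{itemize}
\item For $\beta\in\{0,1\}$, a vertex $(i,\beta)$ of player~$0$. It has an exit of cost $U_i$, and an edge to $[i,\alpha]$ for every $\alpha\in\{0,1\}^{I_i}$ with $f_i(\alpha)=\beta$.
\item For $\alpha\in\{0,1\}^{I_i}$, a vertex $[i,\alpha]$ of player~$1$. It has an exit, and edges to $(j,\alpha_j)$ for all $j\in I_i$.
\item A vertex $q$ of player~$1$, with edges to $(N,0)$ and $(N,1)$.
\end{itemize}
By induction on $i$, we have $x([i,\alpha])=0$ if $\alpha$ lists the actual values of the nodes in $I_i$, and $x([i,\alpha])>U_i$ otherwise. Likewise, $x(i,\beta)=0$ if $\beta$ is the value of node $i$, and $x(i,\beta)=U_i$ otherwise. Hence $x(q)=2$, whatever the output is. The tight edge at $q$ leads to $(N,\beta)$, where $\beta$ is the negation of the output, and the other edge has reduced cost $-2$. By Lemma~\ref{L-few}, we know an optimal strategy of player~$0$ in $F(\Gamma,q)$, and every optimal strategy of player~$1$ reveals the output.

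Let $\sigma$ be an optimal strategy of player~$0$, and suppose that it moves from $(i,\beta)$ to $[i,\alpha]$. Then $x([i,\alpha])\le x_\sigma([i,\alpha])\le U_i$. So $\alpha$ and $\beta$ are the actual values. If $i>1$, then $\sigma$ does not exit at $(i-1,\alpha_{i-1})$, as otherwise $x_\sigma([i,\alpha])\ge U_{i-1}>U_i$. The nodes at which $\sigma$ declines an exit thus form a prefix of $1,\dots,N$, and the length of this prefix determines $\sigma$. So there are at most $N+1$ optimal strategies. Finally, add isolated vertices with loops of cost $0$ until $n^\varepsilon\ge N+1$.

Both constructions can be carried out in logarithmic space, and all costs are $O(N)$.
\end{proof}

\subsection{Unconditional bounds}

A \emph{parallel decision tree} knows the graph, the owners of the vertices and, in the case of \FindOther, the given strategy. In round $j$ it chooses up to $P$ polynomials of degree at most $d_j$ in the costs, and learns their signs. The choice may depend in any way on earlier answers and on random bits. After the last round it outputs the required strategies. The tree is \emph{linear} if $d_j=1$, and \emph{algebraic} if $d_j=2^j$. These are decision tree versions of the parallel machines without bit operations of~\cite{Mul99}, without and with multiplication.

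\begin{lemma}\label{L-count}
Consider instances that differ only in their costs, which are affine functions of a parameter~$z$. Suppose that there are $A$ legal values of $z$ along which, in increasing order, the unique optimal move at some vertex $q$ alternates. If a tree with $T$ rounds finds this move with probability at least $2/3$ on each of them, then $\prod_{j=1}^T(2Pd_j+1)\ge A/3$.
\end{lemma}

\begin{proof}
Fix the random bits so that the tree is correct on at least $2A/3$ of the values. We partition the values into blocks of consecutive values that have received the same answers so far, starting with a single block. The queries made on a block in round $j$ are polynomials in $z$. Those that are not identically zero have at most $Pd_j$ roots in total, so the block splits into at most $2Pd_j+1$ blocks.

Let $D\le\prod_j(2Pd_j+1)$ be the final number of blocks. The output is constant on each block, so on a block of size $b$ it is correct at most $(b+1)/2$ times. Hence $(A+D)/2\ge2A/3$, i.e., $D\ge A/3$.
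\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}]
\emph{Rigid games.} Let $\Gamma(z)$ consist of one vertex $v$ with an exit of integer cost $z$, where $-2^{k-1}\le z<2^{k-1}$. It is strict, so $H_k(\Gamma(z))$ is a rigid game with $2k+6$ vertices and all values~$0$. Its optimal move at $a_0$ gives the sign of $z_1$, in the notation of Lemma~\ref{L-fold}.

Let $C_j$ be the set of odd integers of absolute value less than $2^j$. The map $z_j\mapsto z_{j-1}$, for $j\ge2$, sends the negative half of $C_j$ onto $C_{j-1}$ in decreasing order, and the positive half onto $C_{j-1}$ in increasing order. Each fold thus doubles the number of sign changes of $z_1$. There is one change along $C_1$, so there are $2^{k-1}$ changes as $z_k=2z+1$ runs through $C_k$. Lemma~\ref{L-count}, with $A>2^{k-1}$, gives $T=\Omega(k/\log P)$. Isolated loops of cost $0$ take care of the other values of~$n$.

\medskip
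\emph{Few optimal strategies.} We use a folding chain in which player~$0$ may exit. Let $k=K-1$ and $\lambda_j=4^{j-1}$. The exit game $\Gamma(z)$ has vertices $a_0,\dots,a_k$ and $b_k$ of player~$1$, and $b_0,\dots,b_{k-1}$ of player~$0$. The vertices $a_k$ and $b_k$ have exits of cost $z$ and $-z$. For $1\le j\le k$ there are edges
\[
\begin{array}{ll}
a_{j-1}\TO a_j,\ \ a_{j-1}\TO b_j & \text{of cost } {-3\lambda_j},\\
a_{j-1}\TO b_{j-1} & \text{of cost } {-2\lambda_j},\\
b_{j-1}\TO a_j,\ \ b_{j-1}\TO b_j,\ \ b_{j-1}\TO t & \text{of cost } 3\lambda_j .
\end{array}
\]
Now let $C_0=\{0\}$ and $C_j=\{\pm(w+3\lambda_j)\mid w\in C_{j-1}\}$. All elements of $C_{j-1}$ have absolute value less than $\lambda_j$. For $z=z_k\in C_k$, let $z_{j-1}=|z_j|-3\lambda_j$. Then $z_j\in C_j$ for all $j$, and $z_j\neq0$ for $j\ge1$.

The solution is $x(a_j)=z_j$ and $x(b_j)=-z_j$. This is checked as in Lemma~\ref{L-fold}. The exit of $b_{j-1}$ has reduced cost $|z_j|>0$, and the edge $a_{j-1}\TO b_{j-1}$ has reduced cost $-2\lambda_j-2z_{j-1}<0$. At $q=a_0$ we have $x(q)=0$, the three reduced costs are $0$, $-6$ and $-2$, and the tight edge gives the sign of~$z_1$. As before, this sign changes $2^{k-1}$ times along $C_k$.

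Consider $F(\Gamma(z),q)$. It has $2K+2$ vertices, its costs are affine in $z$, and Lemma~\ref{L-few} supplies an optimal strategy of player~$0$ that does not depend on~$z$. Let $\sigma$ be any optimal strategy of player~$0$. If $\sigma$ moves from $b_{j-1}$ to $w\in\{a_j,b_j\}$, then $x(w)\le x_\sigma(w)\le0$ by Lemma~\ref{L-few}. Only one of the two vertices has $x(w)\le0$, so $w$ is determined. If $1\le j<k$ and $\sigma$ exits at $b_j$, then $x_\sigma(b_j)=3\lambda_{j+1}>0$ and $x_\sigma(a_j)\ge\lambda_{j+1}>0$. So $\sigma$ exits at $b_{j-1}$ as well. The vertices at which $\sigma$ does not exit thus form a prefix of $b_{k-1},\dots,b_0$, and there are at most $k+1=K$ optimal strategies. Lemma~\ref{L-count} gives $T=\Omega(K/\log P)$. For $n>2K+2$ we again add isolated loops.

\medskip
\emph{Upper bounds.} The parallel algorithm of Section~\ref{S-second} works for real costs. Given the outcomes of the earlier comparisons, every number in it is a known linear function of the costs. Each of its $O(K\log n)$ stages thus takes a constant number of rounds.

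For general games we use the following result \cite[Theorem~1.6 and Section~5]{KLM19}. If $\mathcal H\subseteq\mathbb Z^m$ is a set of vectors of $\ell_1$-norm at most $w$, then the signs of $\langle h,c\rangle$ for all $h\in\mathcal H$ can be determined in $O(\log|\mathcal H|)$ rounds, each with $(m\log w)^{O(1)}$ linear queries. Let $\mathcal H$ consist of the vectors $|C'|\chi_C-|C|\chi_{C'}$, where $C$ and $C'$ are cycles and $\chi_C,\chi_{C'}$ are their incidence vectors. Then $w\le2n^2$ and $\log|\mathcal H|=O(n\log n)$. The signs give the order of all cycle means, which determines the optimal strategies by Theorem~\ref{T-MPG}.
\end{proof}

For algebraic trees, Lemma~\ref{L-count} gives $T\log_2(2P+1)+T(T+1)/2\ge\log_2(A/3)$. The same games therefore prove the following.

\begin{corollary}
For algebraic trees, the two lower bounds of Theorem~\ref{T4} hold in the form $\Omega(\min\{\sqrt n,\,n/\log P\})$ and $\Omega(\min\{\sqrt K,\,K/\log P\})$.
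\end{corollary}

\section{Some examples}\label{S-examples}

\paragraph{Perturbation does not give rigidity.} Take vertices $u_0,\dots,u_k$, with two disjoint two-edge paths from each $u_{j-1}$ to $u_j$, and a loop at $u_k$. Give all vertices to player~$1$. For generic costs, the cost of the loop is the common value, and after subtracting it each vertex has a single tight edge. Still, all $2^k$ strategies are optimal, for every choice of costs.

\paragraph{A small folded game.} Let $\Gamma$ have one vertex $v$, with an exit of cost $2$, and let $k=3$. Then $(z_3,z_2,z_1,z_0)=(5,1,-1,0)$. The two tight paths are
\[
a_0\TO b_1\TO b_2\TO b_3\TO\bar v\TO t\qquad\text{and}\qquad b_0\TO a_1\TO a_2\TO a_3\TO v\TO t,
\]
both of cost $0$. Suppose that player~$1$ uses $a_1\TO b_2$ instead of $a_1\TO a_2$. Player~$0$ then probes $b_0$ and closes the cycle $t\TO b_0\TO a_1\TO b_2\TO b_3\TO\bar v\TO t$, of cost $1+1-2+4-1-4=-1$.

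\paragraph{Best responses in rigid games.} Dorfman and Zwick show that a best response to an optimal strategy need not be optimal. In their example player~$0$ has two optimal strategies, but this is not the cause. In the rigid game $H_k(\Gamma(z))$ of Section~\ref{S-lower}, the optimal strategy of player~$0$ uses $t\TO s$. All $2^k$ strategies of player~$1$ that use $s\TO t$ are best responses to it, and only one of them is optimal. The algorithm of Section~\ref{S-second} finds it because it maximizes the cost of the path to the final cycle, and not just the mean of that cycle.

\section{Concluding remarks and open problems}\label{S-concl}

The hardness of \ZeroRecover\ extends to games without any degeneracy. The hardness of \FindOther\ does not. In the linear decision tree model, and for $K\le n/2-1$, it is measured up to logarithmic factors by the number $K$ of optimal strategies of the player whose strategy is given.

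Randomness enters Theorem~\ref{T1} only through Lemma~\ref{L-ties}. Is there a deterministic near-linear reduction to rigid games? The folding chains have length $\Theta(L)$, so the size of our games depends on the costs. Is there a reduction for real costs whose size is $m\log^{O(1)}n$? Finally, our lower bounds for $\FindOther_K$ concern parallel algorithms only. Can the term $Km\log n$ in the sequential bound of Theorem~\ref{T2} be improved by a power of $K$?

\end{document}
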